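# The Representation Hierarchy among Model-based, Policy-based, and Value-based Reinforcement Learning Is Typical

Claude

*Autonomous unpublished manuscript*

## Abstract

Known separations between the representation complexity of the model, the optimal policy, and the optimal value function use Markov decision processes (MDPs) with a hard problem built in. We prove that the separations also occur in MDPs drawn at random, at states drawn at random. Each of $n$ Boolean state variables is updated by a random balanced function of $k$ random variables, so the transition kernel is a Multi-Layer Perceptron (MLP) with one hidden layer. For every $k\ge3$, with probability $1-o(1)$, no constant-depth polynomial-size MLP or Transformer represents the optimal policy or value, provided $\mathsf{NC}^1\not\subseteq\mathsf{TC}^0$. At logarithmic horizon or fixed discount, both conditions are necessary.

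The gap is operational. On a goal-reaching task, a polynomial-time model-based agent succeeds with probability $1-o(1)$ after $O(\log n)$ episodes, while every constant-depth policy succeeds with probability $n^{-\Omega(1)}$. When the agent steers only a finite ergodic subsystem, the policy becomes easy, but no constant-depth critic predicts the value appreciably better than a constant. The proofs rest on an unconditional worst-case to average-case reduction for formulas with random gates.

## 1 Introduction

Reinforcement learning (RL) algorithms differ in what they ask a neural network to approximate: the model, the optimal policy, or the optimal value function. Building on Dong et al. (2020) and Zhu et al. (2023), Feng and Zhong (2023) proposed that these targets form a hierarchy, with the model easiest and the value hardest. They gave two kinds of evidence. MDPs that encode 3-SAT or circuit evaluation separate the targets for constant-depth networks, and approximation errors measured in simulated control tasks follow the same order.

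Those theorems do not explain the experiments. A simulator has no 3-SAT instance planted in it, and its errors are averages over ordinary states. Nor can one order hold for all MDPs, since zero reward makes the policy and the value trivial. Feng and Zhong suggest that such exceptions are atypical, and leave the classification of MDPs open. One could equally suspect that the planted examples are the exceptions. We therefore ask:

> *Does the hierarchy hold in an MDP that nobody designed to be hard, at the states an agent actually meets?*

### 1.1 Our Contributions

We answer this question for random factored MDPs. Table 1 summarizes the answer.

| Random MDP | Model | Policy | Value |
|---|:-:|:-:|:-:|
| In-degree $k\le 2$ | ✓ | ✓ | ✓ |
| $k\ge3$, the action steers all variables | ✓ | ✗ | ✗ |
| $k\ge3$, the action steers a finite ergodic subsystem | ✓ | ✓ | ✗ |

*Table 1: Results at logarithmic horizon with generic rewards. ✓ means that a constant-depth polynomial-size network has vanishing error. ✗ means that none does, if $\mathsf{NC}^1\not\subseteq\mathsf{TC}^0$.*

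- **Random dynamics are hard on average.** Any small-depth formula, on any input, can be embedded in a random input of a formula with random gates (Theorem 1). As a result, a constant-depth network learns almost nothing about a distant outcome from the current state (Theorem 2).
- **The gap between model-based and model-free RL has a sharp threshold.** It appears for almost every MDP with $k\ge3$, and is absent for $k\le2$ (Theorem 3). It persists for approximation on average and for expected return (Theorem 4).
- **The gap between policies and values is also typical.** It holds for almost every finite controlled system driven by a random environment (Theorem 5).
- **The simple model can be used.** It is learned from $O(\log n)$ episodes and supports polynomial-time planning (Theorem 6). For AND/OR circuits, our lower bounds are unconditional and the depth bound is tight (Theorem 7).

### 1.2 Related Works

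**Representation Complexity in RL.** Dong et al. (2020) construct simple dynamics whose value function has exponentially many linear pieces, and observe complex values experimentally in randomly generated MDPs. Zhu et al. (2023) separate models from values for $\mathsf{AC}^0$. Feng and Zhong (2023) add policies and treat MLPs and Transformers. Earlier, Allender et al. (2002) constructed factored MDPs without succinct near-optimal policies, under a hardness assumption on $\mathsf{PSPACE}$. Sun et al. (2019) give a statistical separation for learners with restricted access to states. All of these theorems concern designed MDPs.

**Average-case Complexity.** Products in a nonsolvable group are $\mathsf{NC}^1$-hard on average (Barrington, 1989; Kilian, 1988). Moitra et al. (2020) design a broadcast process on trees with the same property. Our reduction proceeds from the root downward, as in information-theoretic garbling of formulas (Kolesnikov, 2005). In these works the designer chooses the function to be evaluated. Here its gates are imposed at random and have no symmetry to exploit. To our knowledge, Theorem 1 is the first such reduction for random gates.

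**Random Models.** We use factored MDPs with one dependency graph per action (Kearns and Koller, 1999). Our distribution is the balanced version of the random Boolean networks of Kauffman (1969), whose chaotic phase is analyzed by following correlated copies (Derrida and Pomeau, 1986). Lemma A.2 is an argument of that kind.

### 1.3 Notations

Boolean values are $\pm1$ and logarithms have base two. The Fourier coefficients of $g:\{\pm1\}^k\to\{\pm1\}$ are $\hat g(S)=\mathbb E[g(x)\prod_{j\in S}x_j]$. The table $g$ is *balanced* if $\hat g(\emptyset)=0$, and a *parity* if it equals $\pm\prod_{j\in S}x_j$. A *projection* is a map in which every output bit is a constant, an input bit, or a negated input bit.

## 2 Preliminaries

### 2.1 Markov Decision Process

We consider MDPs with horizon $H$, rewards in $[0,1]$, and a uniformly random initial state. The expected total reward of a policy is $J(\pi)$, its maximum is $J^*$, and the optimal value functions at step $h$ are $V_h^*$ and $Q_h^*$. In the discounted version the return is $\sum_{t\ge1}\gamma^t r_t$, for a constant $\gamma\in(0,1)$.

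### 2.2 Function Approximation

For state dimension $n$, a function is *$L$-shallow* if a threshold circuit of depth $L$ and size $n^L$ computes it. Real outputs are written in binary. *Shallow* means $L$-shallow for a constant $L$.

This includes constant-layer polynomial-size ReLU MLPs with polynomial-bit weights, because iterated addition and multiplication of two numbers are in $\mathsf{TC}^0$ (Chandra et al., 1984). It also includes constant-layer log-precision Transformers (Merrill and Sabharwal, 2023).

When we bound $J(\pi)$, a shallow policy may read the whole history, use a different circuit at each step, and choose its circuits at random. The greedy policy of a shallow $Q$-function is shallow.

### 2.3 Computational Complexity

A *binary formula* has arbitrary two-input gates. Literals and constants have depth zero. The class $\mathsf{NC}^1$ consists of functions with binary formulas of logarithmic depth. The class $\mathsf{TC}^0$ consists of functions with constant-depth polynomial-size threshold circuits. Both are nonuniform here.

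**Assumption 1.** $\mathsf{NC}^1\not\subseteq\mathsf{TC}^0$.

This standard worst-case conjecture gives hardness at infinitely many input lengths. Results that use it therefore hold as $n\to\infty$ along one fixed infinite set, specified in Appendix A.2.

The phrase "for almost every MDP, no shallow function does X" means the following. For each constant $L$, with probability $1-o(1)$ over the MDP, no $L$-shallow function does X. In particular, the function may be chosen with full knowledge of the MDP.

## 3 The Complexity of Random Dynamics

Throughout, $k$ is a constant.

### 3.1 Random Formula

**Definition 1 (Random formula).** A random formula $G$ of depth $t$ is a complete $k$-ary tree with distinct variables at its $k^t$ leaves. Its gates are independent, uniformly random balanced tables. We write $U_b$ for the uniform distribution on $G^{-1}(b)$.

**Theorem 1 (Worst-case to average-case reduction).** *For each $k\ge3$ there are $\theta<1$ and $C$ with the following property. Let $\varphi$ be a binary formula of depth $d$, and let $G$ be a random formula of depth $t$. For every realization of $G$ there is a random map $\Phi$, from inputs of $\varphi$ to inputs of $G$, such that:*

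1. *for every $z$, the law of $\Phi(z)$ is exactly $U_{\varphi(z)}$;*
2. *the probability $\eta(G)$ that $\Phi$ is not a projection satisfies $\mathbb E\,\eta(G)\le C^{d+1}\theta^t$.*

The proof is in Appendix A.1. Its main step implements one gate $f(c_1,c_2)$ of $\varphi$ by a constant-depth block of $G$. Let each input of the block be a random function of $c_1$ alone or of $c_2$ alone, and condition on the block computing $f$. This distorts the law of the inputs. We show that the distortion can be repaired exactly by changing fewer than one coordinate on average. The coordinates that still depend on both arguments thus form a subcritical branching process, which dies out.

**Remark 1.** The proof uses only balance and the inequalities of Lemma A.1. Our lower bounds therefore hold for every distribution on balanced tables that satisfies them. One example is the single table $x_1\oplus(x_2\wedge x_3)$.

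### 3.2 Random Factored MDP

Put
$$D=\Big\lfloor\frac{\log n}{10\log(2k)}\Big\rfloor .$$

**Definition 2 (Random factored MDP).** The states are $\{\pm1\}^n$ and the actions are $\{0,1\}$. For each action $a$ and variable $i$, independently draw uniform parents $p_1,\dots,p_k\in[n]$ and a uniform balanced table $g_{a,i}$. Action $a$ leads from $s$ to $F_a(s)$, where
$$F_a(s)_i=g_{a,i}(s_{p_1},\dots,s_{p_k}).$$
The reward is a function $\rho:\{\pm1\}^D\to[0,1]$ of the first $D$ variables of the new state. The choice of parents is called the *wiring*.

For an action word $\alpha=a_1\cdots a_t$, let $F_\alpha=F_{a_t}\circ\dots\circ F_{a_1}$. The *outcome* $Y_\alpha$ consists of the first $D$ variables of $F_\alpha(s)$. Let $Y=(Y_\alpha)_{|\alpha|\le D}$, where $s$ is uniform.

An *$h$-test* is an $L$-shallow Boolean function $T$ of all the states $F_\beta(s)$ with $|\beta|\le h$. The *influence* of the outcome at $\alpha$ is
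$$\mathrm{Inf}_h(\alpha)=\max_{T}\max_{y,y'}\big|\Pr[T\text{ accepts}\mid Y=y]-\Pr[T\text{ accepts}\mid Y=y']\big|,$$
where $T$ ranges over $h$-tests and $y,y'$ differ only at $\alpha$.

**Theorem 2 (Distant outcomes are hidden).** *Let $k\ge3$ and suppose Assumption 1 holds. There is $c_0=c_0(k)\in(0,1]$ such that, with probability $1-o(1)$, the wiring has the following properties.*

1. *For all choices of the tables, $Y$ is uniformly distributed.*
2. *For each $L$, uniformly over $h\le|\alpha|\le D$,*
$$\mathbb E_{\rm tables}\,\mathrm{Inf}_h(\alpha)\le n^{o(1)}\,2^{-c_0(|\alpha|-h)}.$$

The proof is in Appendix A.2.

## 4 Separating Model-based RL from Model-free RL

### 4.1 Representation at Every State

The model of a random factored MDP is always shallow. An *$\varepsilon$-representation of $Q^*$* is a function within $\varepsilon$ of $Q^*$ at every step, state, and action. An *$\varepsilon$-representation of $\pi^*$* maps every step and state to an action whose $Q^*$-value is within $\varepsilon$ of the best.

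**Theorem 3 (Sharp threshold).**

*(a) Let $k\ge3$ and suppose Assumption 1 holds. For almost every choice of dynamics, and simultaneously for all $\rho$ with minimum $0$ and maximum $1$, neither $Q^*$ nor $\pi^*$ has a shallow $\varepsilon$-representation. This holds with $\varepsilon=1/3$ for every horizon $H\ge D$, and with $\varepsilon=n^{-C(k,\gamma)}$ for every fixed discount $\gamma$.*

*(b) Suppose that $k\le2$ or that Assumption 1 fails. If $H=O(\log n)$ or the discount is fixed, then for all dynamics, all $\rho$, and every constant $C$, both have shallow $n^{-C}$-representations.*

The proof is in Appendix B.1.

### 4.2 Approximation at Typical States

A lower bound at worst-case states leaves open that a network performs well anyway. The next theorem excludes this. Let $m=\lfloor D/2\rfloor$. The *goal reward* is $1$ if the first $m$ variables all equal $+1$, and $0$ otherwise.

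**Theorem 4 (Average-case separation).** *Let $k\ge3$ and suppose Assumption 1 holds. Each statement below holds for almost every random factored MDP, with a constant $c>0$ independent of the network.*

*(a) Take the goal reward and $H=m+\lceil c_0m/10\rceil$. The goal can be reached with probability $1-o(1)$, but every shallow policy has $J(\pi)\le n^{-c}$. With infinite horizon and any fixed $\gamma\in(1/2,1)$, every shallow policy has $J(\pi)\le n^{-c}J^*$.*

*(b) Take the goal reward and $H=m$. For each action $a$, the variance of $Q_1^*(s,a)$ tends to $e^{-1}(1-e^{-1})$, and every shallow $N$ satisfies*
$$\mathbb E\big(N(s)-Q_1^*(s,a)\big)^2\ge(1-o(1))\operatorname{Var}Q_1^*(s,a).$$

*(c) Let $H=D$. Let $\rho$ be a fixed function of constantly many variables that attains its maximum on less than half of its inputs. Every shallow policy has $J(\pi)\le J^*-c$, and every shallow $N$ has $\sum_a\mathbb E|N(s,a)-Q_1^*(s,a)|\ge c$.*

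The proof is in Appendix B.2.

**Remark 2.** Part (b) normalizes by the variance, as the experiments of Feng and Zhong (2023) do. The relative error of the value tends to one, the error of a constant predictor, while that of the model is zero. Part (c) covers Lebesgue-almost every reward table on two or more variables, so the reward may be random too.

## 5 Separating Policy-based RL from Value-based RL

In many tasks the agent controls a small system inside an environment that it cannot affect.

**Definition 3 (Randomly driven MDP).** Fix a finite set $\mathcal U$ and an integer $m_0\ge1$. For each $y\in\{\pm1\}^{m_0}$, fix a finite MDP $(P_y,r_y)$ on $\mathcal U$, with a common action set. The driven MDP has states $(s,u)$ and horizon $H=D$. If $y$ lists the first $m_0$ variables of $s$, then action $a$ earns $r_y(u,a)$ and leads to $(F_0(s),u')$, where $u'\sim P_y(\cdot\mid u,a)$. The map $F_0$ is drawn as in Definition 2.

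Call $(P,r)$ *generic* if all transition probabilities are positive and the optimal average rewards of the MDPs $(P_y,r_y)$ are not all equal. Lebesgue-almost every $(P,r)$ is generic.

**Theorem 5 (Easy policy, hard value).** *Let $(P,r)$ be generic.*

*(a) For every $F_0$, some shallow policy is $o(1)$-optimal from every initial state.*

*(b) Let $k\ge3$ and suppose Assumption 1 holds. For almost every $F_0$, all $(u,a)$, and every shallow $N$,*
$$\mathbb E_s\big(N(s)-Q_1^*((s,u),a)\big)^2\ge(1-o(1))\operatorname{Var}_sQ_1^*((s,u),a)=\Omega(H).$$

*(c) If $k\le2$, the value has a shallow $n^{-C}$-representation for every constant $C$.*

The proof is in Appendix C. The policy depends on differences of values, which forget the distant future. The value itself accumulates the distant future, and Theorem 2 hides it.

## 6 Consequences for Deep Reinforcement Learning

A simple model helps only if the agent can learn it and plan with it. In an MDP that encodes 3-SAT, planning is itself intractable. In random MDPs, both steps are efficient.

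**Theorem 6 (Efficient model-based RL).** *Every transition kernel in Definition 2 is a ReLU MLP with one hidden layer of $2^{k+1}n$ units. Given $\rho$ and $H=O(\log n)$, a polynomial-time agent finds an optimal policy from $O(\log n)$ episodes, with probability at least $1-1/n$.*

On the task of Theorem 4(a), this agent almost always reaches the goal. An agent that acts through a constant-layer policy network or $Q$-network almost never does, whatever its training algorithm and however much data it has.

Part (b) of Theorem 3 shows that Assumption 1 cannot be dropped for these networks. For circuits without threshold gates, no assumption is needed.

**Theorem 7 (Unconditional depth bound).** *Replace "shallow" by "computed by AND/OR/NOT circuits of polynomial size and depth $o(\log n/\log\log n)$". Then Theorem 2 and the lower bounds in Theorems 3–5 hold for all large $n$, without Assumption 1. Depth $O(\log n/\log\log n)$ suffices for the representations in Theorem 3(b), for every $k$.*

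Both theorems are proved in Appendix D.

## 7 Conclusions

Neither separation of Feng and Zhong (2023) needs a planted problem. Both arise in random factored MDPs once each variable has three parents, and which one arises depends on how much the agent controls.

This is a classification of two random families, not of all MDPs. Our random dynamics are deterministic and balanced, and the proofs use $O(\log n)$ steps of them. The resulting gap is in depth. It remains open whether random MDPs with polynomial horizon require superpolynomial size. Majority tables, which violate Lemma A.1, are also open.

## Appendix A Proofs for Section 3

### A.1 Proof of Theorem 1

Here $C$ denotes constants that depend only on $k$. For a uniform balanced table $g$, put
$$\lambda_1=\mathbb E\sum_j|\hat g(\{j\})|,\qquad \lambda_2=\mathbb E\sum_j\hat g(\{j\})^2,\qquad \lambda_3=\mathbb E\sum_S|\hat g(S)|^3 .$$

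**Lemma A.1.** *For $k\ge3$, we have $\theta_0:=\max(\lambda_1,\lambda_2\sqrt k)<1$ and $\lambda_3<1$.*

*Proof.* The law of $g$ is invariant under permutations of the $2^k$ inputs, so all $\hat g(S)$ with $S\neq\emptyset$ have the same law. Parseval's identity gives $\mathbb E\hat g(S)^2=1/(2^k-1)$. Hence $\lambda_2\sqrt k=k^{3/2}/(2^k-1)<1$, and $\lambda_1\le k/\sqrt{2^k-1}<1$ for $k\ge5$.

For the remaining cases, $\hat g(\{j\})=X/2^{k-2}-1$, where
$$\Pr[X=x]=\binom{2^{k-1}}{x}^2\Big/\binom{2^k}{2^{k-1}}.$$
This gives $\lambda_1=27/35$ for $k=3$ and $\lambda_1=980/1287$ for $k=4$.

Finally, $\sum_S|\hat g(S)|^3\le1$, with equality only for parities. The majority of three variables is balanced and is not a parity. ∎

Consider a random formula $G$ with root gate $g$ and subformulas $G_1,\dots,G_k$. Let $Z^c=(Z_1^c,\dots,Z_k^c)$, for $c\in T$, be inputs split among the subformulas. Expanding $g$ once for each $c$ gives
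$$\prod_{c\in T}G(Z^c)=\sum_{(S_c)_{c\in T}}\ \prod_{c\in T}\hat g(S_c)\ \prod_{j=1}^k\prod_{c\in T_j}G_j(Z_j^c),\qquad T_j=\{c:j\in S_c\}.\tag{1}$$
Since $g$ is balanced, only nonempty sets $S_c$ contribute. Call a term *linear* if exactly one $T_j$ is nonempty. In a linear term every $S_c$ equals $\{j\}$, and the coefficient is $\hat g(\{j\})^{|T|}$.

**Lemma A.2 (Correlated inputs decorrelate).** *Fix a law on $\{\pm1\}^R$ with unbiased coordinates and pairwise correlations in $(-1,1)$. Sample it independently at each leaf of a depth-$\ell$ random formula, to obtain inputs $Z^1,\dots,Z^R$. For every nonempty $T\subseteq[R]$,*
$$\kappa_\ell(T):=\mathbb E_{G,Z}\prod_{c\in T}G(Z^c)\longrightarrow0\qquad(\ell\to\infty).$$

*Proof.* Use induction on $|T|$. For $|T|=1$ the expectation is zero. The gate and the subformulas are independent, so taking expectations in (1) replaces the last product by $\prod_j\kappa_\ell(T_j)$. If the $S_c$ are not all equal, some $T_j$ is a nonempty proper subset of $T$.

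For $|T|=2$ such terms vanish. Thus
$$|\kappa_{\ell+1}(T)|\le\lambda_2|\kappa_\ell(T)|+(1-\lambda_2)\kappa_\ell(T)^2 .$$
Since $\lambda_2<1$ and $|\kappa_0(T)|<1$, the sequence tends to zero.

For $|T|\ge3$ such terms tend to zero by induction. Thus $|\kappa_{\ell+1}(T)|\le\lambda_3|\kappa_\ell(T)|+o(1)$, and $\lambda_3<1$. ∎

**Four coupled inputs.** Let $\mathsf C=\{\pm1\}^2$. At each leaf $i$, independently draw a uniform side $\sigma_i\in\{1,2\}$ and independent fair signs $\xi_{i,+1},\xi_{i,-1}$. For $c\in\mathsf C$, let $Z^c$ have the value $\xi_{i,c_{\sigma_i}}$ at leaf $i$. Each $Z^c$ is uniform, and each leaf depends on at most one coordinate of $c$.

For a fixed formula $G$, define
$$q^T=\mathbb E\prod_{c\in T}G(Z^c)\quad(T\subseteq\mathsf C),\qquad \mu^{c,T}(x)=\mathbb E\Big[\prod_{c'\in T}G(Z^{c'})\,\Big|\,Z^c=x\Big]\quad(c\notin T).$$
Write $\mathbf 1_b$ for the indicator of $G(x)=b$. Then
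$$\mathbb E[\mathbf 1_b\,\mu^{c,T}]=\tfrac12\big(q^T+b\,q^{T\cup\{c\}}\big).\tag{2}$$

For a function $u$ on the uniform cube $\{\pm1\}^M$, define the seminorm
$$\|u\|_*=\sup\{\operatorname{Cov}(F,u):F\text{ is 1-Lipschitz in Hamming distance}\}.$$
Such an $F$ has variance at most $M/4$, so $\|u\|_*\le\sqrt M\,\|u\|_2$. If $u(x)$ and $v(x')$ use disjoint variables, then
$$\operatorname{Cov}(F,uv)=\mathbb E_{x'}[v\operatorname{Cov}_x(F,u)]+\mathbb Eu\cdot\operatorname{Cov}_{x'}(\mathbb E_xF,v).$$
Consequently,
$$\|uv\|_*\le\|u\|_*\|v\|_1+|\mathbb Eu|\,\|v\|_*.\tag{3}$$

For random formulas of depth $\ell$, put
$$a_\ell=\max_{c,T}\mathbb E_G\|\mu^{c,T}\|_1,\qquad b_\ell=\max_T\mathbb E_G|q^T|,\qquad w_\ell=\max_{c,T}\mathbb E_G\sum_{b=\pm1}\|\mathbf 1_b\,\mu^{c,T}\|_* ,$$
where all maxima are over nonempty $T$.

**Lemma A.3 (Transport estimate).** $w_\ell+k^{\ell/2}b_\ell\le(\theta_0+o(1))^\ell$.

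*Proof.* **Step 1: $a_\ell\to0$.** Let $\tilde Z$ be a conditionally independent copy of $Z$ given $Z^c$. Then
$$\mathbb E_G\|\mu^{c,T}\|_2^2=\mathbb E\prod_{c'\in T}G(Z^{c'})G(\tilde Z^{c'}).$$
At each leaf, the pairwise correlations of these $2|T|$ inputs lie in $[0,1/2]$. Lemma A.2 applies.

**Step 2: the decay of $b_\ell$.** For $|T|=1$ we have $q^T=0$. For $|T|\ge2$ and $c\in T$, we have $|q^T|\le\|\mu^{c,T\setminus\{c\}}\|_1$, so $b_\ell\to0$. Separating the linear terms of (1) from the others gives
$$b_{\ell+1}\le\lambda_2b_\ell+Cb_\ell^2 .$$
Hence $b_\ell\le(\lambda_2+o(1))^\ell$.

**Step 3: the decay of $w_\ell$.** Let $G$ have depth $\ell+1$. Conditioning (1) on $Z^c=x$ expresses $\mu^{c,T}$ as a combination of the products $\prod_j\mu_j^{c,T_j}(x_j)$, where $\mu_j$ refers to $G_j$ and $\mu_j^{c,\emptyset}=1$.

Fix one product and an index $j$ with $T_j\ne\emptyset$. Multiply the product by $\mathbf 1_b$, and split according to the value $b'$ of $G_j$. The result is $\sum_{b'}u_{b'}v_{b,b'}$, where
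$$u_{b'}=\mathbf 1[G_j=b']\,\mu_j^{c,T_j},\qquad v_{b,b'}=\mathbf 1[g(G_1,\dots,b',\dots,G_k)=b]\prod_{i\ne j}\mu_i^{c,T_i}.$$
These functions use disjoint variables. Moreover,
$$\sum_b\|v_{b,b'}\|_1=\prod_{i\ne j}\|\mu_i^{c,T_i}\|_1,\qquad \|v_{b,b'}\|_*\le k^{(\ell+1)/2}.$$

Apply (3), sum over $b$ and $b'$, and average over the independent subformulas. The first term of (3) contributes at most $w_\ell$ for a linear product, and at most $a_\ell w_\ell$ otherwise. By (2), the second term contributes at most $Ck^{\ell/2}b_\ell$. The absolute coefficients of the linear products have expected sum at most $\lambda_1$. Therefore
$$w_{\ell+1}\le(\lambda_1+Ca_\ell)\,w_\ell+Ck^{\ell/2}b_\ell .$$
Steps 1 and 2 now give the claim. ∎

**Lemma A.4 (Embedding one gate).** *For formulas $G$ of depth $\ell$ there is a quantity $\delta(G)$, with $\mathbb E\,\delta(G)\le(\theta_0+o(1))^\ell$, such that the following holds. For every $f:\mathsf C\to\{\pm1\}$ there are coupled inputs $X^c\sim U_{f(c)}$, $c\in\mathsf C$, for which the expected number of leaves depending on both coordinates of $c$ is at most $\delta(G)$.*

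*Proof.* Let $M=k^\ell$ and $\bar q=\sum_{T\ne\emptyset}|q^T|$. Let $W(P,P')$ be the least expected Hamming distance in a coupling of $P$ and $P'$. By Kantorovich duality, it is the supremum of $\mathbb E_PF-\mathbb E_{P'}F$ over 1-Lipschitz $F$. Normalize $F$ to have mean zero on the uniform cube. Then $|\mathbb E_{U_b}F|\le\sqrt M$.

Suppose first that $\bar q>1/2$. Couple $X_+\sim U_+$ and $X_-\sim U_-$ optimally, and set $X^c=X_{f(c)}$. The expected number of nonconstant leaves is at most $2\sqrt M\le4\sqrt M\,\bar q$.

Suppose now that $\bar q\le1/2$. Let $\mathcal A$ be the event that $G(Z^c)=f(c)$ for all $c$. Expanding its indicator gives $\Pr[\mathcal A]\ge(1-\bar q)/16\ge1/32$. Fix $c$, put $b=f(c)$, and let $P_c$ be the law of $Z^c$ given $\mathcal A$. We have
$$\Pr[\mathcal A\mid Z^c=x]=\frac{\mathbf 1_b(x)}8\Big(1+\sum_{\emptyset\ne T\not\ni c}\mu^{c,T}(x)\prod_{c'\in T}f(c')\Big).$$
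Multiply by $F-\mathbb E_{U_b}F$ and average over $x$. The leading term vanishes, which yields
$$W(P_c,U_b)\le4\sum_{\emptyset\ne T\not\ni c}\Big(\|\mathbf 1_b\,\mu^{c,T}\|_*+\sqrt M\,\big|\mathbb E[\mathbf 1_b\,\mu^{c,T}]\big|\Big).$$

Draw $Z$ conditioned on $\mathcal A$. For each $c$, draw $X^c$ given $Z^c$ from an optimal coupling of $P_c$ and $U_{f(c)}$. A leaf that is unchanged in all four inputs still depends on at most one coordinate of $c$. The expected number of other leaves is at most $\sum_cW(P_c,U_{f(c)})$.

By (2), both cases are covered by
$$\delta(G)=C\Big(\sum_{c,\,T\ne\emptyset,\,b}\|\mathbf 1_b\,\mu^{c,T}\|_*+\sqrt M\,\bar q\Big).$$
Lemma A.3 bounds its expectation. ∎

*Proof of Theorem 1.* Fix $\theta\in(\theta_0,1)$. Choose $\ell$ and then $\tau\in(0,1)$ such that
$$\mathbb E\,\delta+\tau k^\ell\le\theta^\ell .$$
Cut $G$, from the root, into $\lfloor t/\ell\rfloor$ levels of depth-$\ell$ blocks, followed by one level of shallower blocks. We label the block boundaries by binary formulas in $z$. The root receives $\varphi$. Given the label $\psi$ at the top of a block, label its inputs using fresh randomness.

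- If the block has depth $\ell$ and $\psi=f(\psi_1,\psi_2)$, draw $(X^c)$ from Lemma A.4. Input $i$ receives $f_i(\psi_1,\psi_2)$, where $f_i(c)=X_i^c$. If $f_i$ depends on at most one argument, simplify the label to a constant, $\pm\psi_1$, or $\pm\psi_2$. This lowers its depth, since a negation can be absorbed into a gate or literal.
- Otherwise, draw $X_+\sim U_+$ and $X_-\sim U_-$ for the block, and give input $i$ the label $(X_\psi)_i$. This does not raise the depth.

Let $\Phi(z)$ list the values of the leaf labels.

Fix $z$. Given all earlier choices, the inputs of each block are uniform among those that produce its output, independently across the level. All gates are balanced, so this is exactly the top-down procedure for sampling $U_{\varphi(z)}$. This proves part 1.

Give a label of depth $e\ge1$ the weight $\tau^{-e}$, and a label of depth zero the weight $0$. Each block is independent of the label above it. By Lemma A.4, one full level multiplies the expected total weight by at most $\mathbb E\,\delta+\tau k^\ell\le\theta^\ell$. After all full levels, the expected weight is at most $\tau^{-d}\theta^{t-\ell}$. If the weight is below one, all labels have depth zero and $\Phi$ is a projection. Markov's inequality proves part 2. ∎

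### A.2 Proof of Theorem 2

**Step 1: hard formulas.** Take $(f_M)\in\mathsf{NC}^1\setminus\mathsf{TC}^0$. Choose increasing lengths $M_j$ such that $f_{M_j}$ has no threshold circuit of depth $j$ and size $M_j^{j^2}$. We let $n$ range over the numbers $n_j=M_j^j$ and put $\varphi_{n_j}=f_{M_j}$. Then $\varphi_n$ has depth $d=o(\log n)$, and for each $L$ it is eventually not $L$-shallow.

**Step 2: the wiring.** Draw $2k$ labeled edges from each variable to its parents. Let $\mathcal T$ be the set reached from $[D]$ by walks of length at most $D$. Edges used by these walks are *forest edges*. Any other edge that points into $\mathcal T$ is an *entry*. Call the wiring *good* if:

1. distinct walks of length at most $D$ from $[D]$ have distinct endpoints;
2. no walk of length at most $D$ that starts in $\mathcal T$ uses an entry;
3. from each variable, walks of length at most $D$ use at most one entry in total.

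Put $R=D(2k)^{D+1}$, so $R\le n^{1/5}$ for large $n$. Reveal edges one at a time. Condition 1 fails with probability at most $R^2/n$. Given the forest, exploring from one variable reveals at most $R$ further edges, each an entry with probability at most $R/n$. Conditions 2 and 3 therefore fail with probabilities at most $R^3/n$ and $n(R^2/n)^2$. All three bounds are $o(1)$.

Fix a good wiring. Each bit $Y_{\alpha,i}$ is a depth-$|\alpha|$ random formula in $s$, and different pairs $(\alpha,i)$ have disjoint sets of leaves. The tables are balanced, so $Y$ is uniform. This proves part 1.

**Step 3: what a test sees.** Fix $(\alpha,i)$ and $h\le|\alpha|$. Let $G$ consist of the top $|\alpha|-h$ levels of the formula for $Y_{\alpha,i}$. Each input $w$ of $G$ is computed by a depth-$h$ formula from a block $B_w$ of state variables.

We claim that every bit $F_\beta(s)_u$ with $|\beta|\le h$ depends on at most one block. Otherwise, two walks of length at most $h$ lead from $u$ into different blocks $B_w$ and $B_{w'}$. Consider the maximal final segment of forest edges in each walk. These segments start in the subtrees of $w$ and $w'$ respectively, hence at different vertices. Each starting vertex is either $u$ or the head of an entry. This contradicts condition 2 if $u\in\mathcal T$, and condition 3 otherwise.

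**Step 4: the reduction.** Let $y^+$ and $y^-$ differ only in the bit $(\alpha,i)$, where they equal $+1$ and $-1$. Let $p_\pm$ be the acceptance probabilities of an $h$-test given $Y=y^\pm$. Take $\Phi$ and $\eta=\eta(G)$ from Theorem 1, applied to $\varphi_n$.

Define a random map $z\mapsto s(z)$ as follows. For each $w$, sample two assignments of $B_w$, uniform conditioned on producing $+1$ and $-1$. Use the one selected by $\Phi(z)_w$. Sample all remaining variables conditioned on the other bits of $y^\pm$, independently of $z$. Then $s(z)$ is uniform conditioned on $Y=y^{\varphi_n(z)}$.

If $\Phi$ is a projection, Step 3 shows that the whole input of the test is a projection of $z$. The test then becomes an $L$-shallow circuit in $z$. If $\Phi$ is not a projection, use the circuit that always rejects. The resulting random circuit accepts $z$ with probability in $[p_{\varphi_n(z)}-\eta,\ p_{\varphi_n(z)}]$.

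Suppose that $|p_+-p_-|>\eta+1/n$. Feed $O(n^3)$ independent copies of this circuit into one threshold gate. The formula $\varphi_n$ has at most $n$ variables. By Hoeffding's inequality and a union bound, some choice of the copies computes $\varphi_n$ on all inputs. This contradicts Step 1. Hence
$$|p_+-p_-|\le\eta(G)+1/n\tag{4}$$
for all tests and all $y^\pm$.

Change the $D$ bits of an outcome one at a time, and take expectations over the tables:
$$\mathbb E\,\mathrm{Inf}_h(\alpha)\le D\big(C^{d+1}\theta^{|\alpha|-h}+1/n\big).$$
Part 2 follows with $c_0=\min\{1,\log(1/\theta)\}$. ∎

## Appendix B Proofs for Section 4

In the lower-bound proofs we fix a good wiring, and take $L$ large enough for the tests that we construct. Changing several outcomes changes an acceptance probability by at most the sum of their influences. Markov's inequality turns Theorem 2 into high-probability bounds on such sums. These bounds hold for all networks at once, because influence is a maximum over tests. Since $J$ is linear in mixtures, it suffices to consider deterministic policies.

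### B.1 Proof of Theorem 3

**(a)** For finite horizon, consider the step at which exactly $D$ actions remain. Let $t=\lfloor D/2\rfloor$. Define $y$ by placing a maximizer of $\rho$ at the words $0^j$ for $1\le j\le t$ and $1^j$ for $1\le j<t$. Place a minimizer everywhere else. Obtain $y'$ by exchanging the outcomes at $0^t$ and $1^t$.

When $Y=y$, action $0$ is better than action $1$. When $Y=y'$, the reverse holds. The gap is $1$ for finite horizon. With discounting, it is at least
$$\gamma^t-\frac{\gamma^{D+1}}{1-\gamma}\ge3n^{-C}$$
for a suitable $C$ and large $n$.

A shallow $\varepsilon$-representation of $Q^*$ or $\pi^*$ would therefore distinguish $y$ from $y'$ perfectly. This forces $\mathrm{Inf}_0(0^t)+\mathrm{Inf}_0(1^t)\ge1$. That event has probability $o(1)$ and does not involve $\rho$.

**(b)** Truncate a discounted return after $O(\log n)$ steps, and round the weighted rewards to $O(\log n)$ bits. There are then polynomially many action words.

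For $k\le2$, every balanced table is a parity. Every outcome bit is then a parity of state variables, and so is shallow. For general $k$, every outcome bit has a formula of depth $O(\log n)$, and so is shallow if Assumption 1 fails.

It remains to look up rewards in tables with $D$ inputs, add $O(\log n)$ numbers per word, and maximize over the words. All three operations have constant-depth polynomial-size AND/OR/NOT circuits. ∎

### B.2 Proof of Theorem 4

**(a)** Some word of length $H$ reaches the goal with probability $1-(1-2^{-m})^{2^H}=1-o(1)$.

Let $p_t$ be the probability that a shallow policy earns a reward at step $t\le H$. A union bound gives $p_t\le2^{t-m}$. To improve this, put $h=\lfloor t/2\rfloor$. For $|\beta|=h$, let $T_\beta$ be the event that the first $h$ actions are $\beta$. It is an $h$-test: run the policy on each prefix of the trajectory determined by $\beta$, and check its answers. Therefore
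$$p_t\le\sum_{|\alpha|=t}2^{-m}\Pr[T_{\alpha_{\le h}}\mid Y_\alpha\text{ is a goal}]\le\sum_{|\alpha|=t}2^{-m}\big(\Pr[T_{\alpha_{\le h}}]+\mathrm{Inf}_h(\alpha)\big)=2^{t-m}\zeta_t,$$
where
$$\zeta_t=2^{-h}+2^{-t}\sum_{|\alpha|=t}\mathrm{Inf}_h(\alpha).$$

Let $\zeta=\sum_{m/2\le t\le H}\zeta_t$. Theorem 2 gives $\mathbb E\zeta\le n^{o(1)}2^{-c_0m/4}$. Thus $\zeta\le2^{-c_0m/5}$ with probability $1-o(1)$, and then
$$J(\pi)\le2^{1-m/2}+2^{H-m}\zeta=n^{-\Omega(1)}.$$

With discounting, words of length $m$ give $J^*\ge(1-e^{-1})\gamma^m$. The same bounds on $p_t$ give
$$\frac{J(\pi)}{\gamma^m}\le\sum_{t<m/2}(2\gamma)^{t-m}+2^{H-m}\zeta+\frac{\gamma^{H-m}}{1-\gamma}=n^{-\Omega(1)}.$$

**(b)** Let $I$ indicate that one of the $2^m-1$ words of length at most $m$ that begin with $a$ reaches the goal. Then $\Pr[I=0]\to e^{-1}$. We have $Q_1^*(s,a)=I$ unless one path contains two goals, which has probability at most $m2^{-m}$. Hence $\mathbb E(Q_1^*(s,a)-I)^2\to0$, and it suffices to treat $I$.

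Starting from $Y$, replace each goal outcome among these words by a uniform non-goal outcome. The result has the law of $Y$ given $I=0$. For every $0$-test $T$, it follows that
$$|\Pr[T]-\Pr[T\mid I=0]|\le2^{-m}\sum_{|\alpha|\le m}\mathrm{Inf}_0(\alpha).$$
The right side has expectation at most $n^{o(1)}2^{-c_0m}$. With high probability, every test thus has covariance $o(1)$ with $I$.

Clipping $N$ to $[0,1]$ does not increase its error for $I$. Writing $N=\int_0^1\mathbf 1[N>v]\,dv$ gives $\operatorname{Cov}(N,I)=o(1)$. Hence $\mathbb E(N-I)^2\ge\operatorname{Var}I-o(1)$.

**(c)** Write $Q_a=Q_1^*(s,a)$, a function of $Y$. Let $p<1/2$ be the fraction of inputs that maximize $\rho$, and let $\Delta>0$ be the gap between its two largest values.

*Step 1: the two actions are often close.* We use an argument of Dekking and Host (1991). Let $M_t$ be the best total reward in $t$ steps. Then $M_D\le M_{D-1}+1$. Also $M_D\ge\max(M',M'')$, where $M'$ and $M''$ are the best continuations after the two first actions. They are independent copies of $M_{D-1}$, so
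$$\mathbb E|M'-M''|=2\big(\mathbb E\max(M',M'')-\mathbb EM_{D-1}\big)\le2 .$$
Thus $\mathbb E|Q_0-Q_1|\le3$, and $|Q_0-Q_1|\le6$ with probability at least $1/2$.

The probability that some path has fewer than $2\delta D$ nonmaximal rewards is at most
$$2^D\,p^{(1-2\delta)D}\sum_{i\le2\delta D}\binom Di .$$
Since $2p<1$, this is $o(1)$ for a small constant $\delta>0$. Let $\mathcal G$ be the event that no such path exists and that $|Q_0-Q_1|\le6$. Then $\Pr[\mathcal G]\ge1/2-o(1)$.

*Step 2: a few distant changes reverse their order.* Fix $a$. An *upgrade* takes the lexicographically first optimal path that starts with $1-a$. It picks a uniform level in $(\delta D,D]$ and replaces the outcome there by a uniform maximizer of $\rho$.

This path remains the first optimal one. Given the level, the changed word is therefore determined by the resulting configuration. It follows that an upgrade maps the uniform law to a law of density at most $1/p$.

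Let $Y^a$ be the result of $j=\lceil7/\Delta\rceil$ upgrades, so its density is at most $p^{-j}$. Let $\mathcal B_a=\{Q_{1-a}\ge Q_a+1\}$. Given $Y\in\mathcal G$, every upgrade raises a nonmaximal reward with joint probability at least $(\delta/2)^j$. In that case $Y^a\in\mathcal B_a$.

*Step 3: the policy does not notice.* Let $f_a(y)$ be the probability that the first action is $a$, given $Y=y$. Then
$$\mathbb E|f_a(Y^a)-f_a(Y)|\le\sum_{|\alpha|>\delta D}\nu(\alpha)\,\mathrm{Inf}_0(\alpha),$$
where $\nu(\alpha)$ is the expected number of upgrades at $\alpha$. These weights sum to $j$ and do not depend on the tables. By Theorem 2, the sum is $o(1)$ with high probability. Since $f_0+f_1=1$,
$$\begin{aligned}\mathbb E[V_1^*(s)-Q_1^*(s,a_1)]&\ge\sum_a\mathbb E[f_a(Y)\mathbf 1_{\mathcal B_a}(Y)]\\&\ge p^j\sum_a\mathbb E[f_a(Y^a)\mathbf 1_{\mathcal B_a}(Y^a)]\\&\ge(p\delta/2)^j\Pr[\mathcal G]-o(1).\end{aligned}$$
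The left side is at most $J^*-J(\pi)$. For the greedy action of $N$, it is also at most $\sum_a\mathbb E|N(s,a)-Q_a|$. ∎

## Appendix C Proofs for Section 5

Let $p_0>0$ be the least transition probability, and let $\mathcal B_y$ be the Bellman optimality operator of $(P_y,r_y)$. This operator is monotone, commutes with adding constants, and contracts the span seminorm by the factor $1-p_0$.

Let $y_t$ consist of the first $m_0$ bits of $Y_{0^t}$. Then
$$V_1^*(s,\cdot)=\mathcal B_{y_0}\cdots\mathcal B_{y_{H-1}}0,$$
and every partial product has span at most $1/p_0$.

**(a)** Keeping only the next $\ell$ operators changes the continuation value by a function of span at most $(1-p_0)^\ell/p_0$. Acting greedily for the truncated value loses at most this much per step. With $\ell=O(\log H)=O(\log\log n)$, the total loss is at most $1/H$.

The outcomes needed are formulas of depth $O(\log\log n)$ in the current state. Cut each into constantly many layers of functions with at most $\log n$ inputs, and use lookup tables. One further table, on $O(\log\log n)$ bits, selects the action.

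**(b)** Fix $u$ and write $V=V_1^*(s,u)$. It differs from $Q_1^*((s,u),a)$ by at most $1+1/p_0$, so it suffices to prove the claim for $V$.

Choose $y$ and $y'$ with optimal average rewards $g_y>g_{y'}$. For every $v$ of span at most $1/p_0$, the average-reward Bellman equation gives $\mathcal B_y^Bv=Bg_y+v+O(1)$, uniformly in $B$. The same holds for $y'$. Choose a constant $B$ such that $\mathcal B_y^Bv\ge\mathcal B_{y'}^Bv+1$ for all such $v$.

Split time into blocks of length $B$. Changing a block from all $y'$ to all $y$ raises $V$ by at least one, whatever the other blocks contain. Both patterns have constant probability, and the blocks are independent. Hence
$$\operatorname{Var}V\ge\sum_{\rm blocks}\operatorname{Var}\mathbb E[V\mid\text{block}]=\Omega(H).$$

Fix $\delta>0$. Call $Y_{0^t}$ *early* if $t<\delta H$, and *late* if $\delta H\le t<H$. Changing one outcome changes $V$ by at most $1+1/p_0$. By the Efron–Stein inequality, $\operatorname{Var}\mathbb E[V\mid\text{early}]=O(\delta H)$.

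Clip $N$ to $[0,H]$ and integrate over thresholds. With high probability, $\mathbb E[N\mid Y]$ is uniformly within
$$H\sum_{\delta H\le t<H}\mathrm{Inf}_0(0^t)=o(1)$$
of a function that ignores the late outcomes. The value $V$ depends only on the early and late outcomes, and all outcomes are independent. Therefore
$$\|N-V\|_2\ge\big\|\mathbb E[N\mid Y]-V\big\|_2\ge\sqrt{\operatorname{Var}V-O(\delta H)}-o(1).$$
Since $\delta$ is arbitrary, the claim follows.

**(c)** For $k\le2$, the value is a function of $(u,a)$ and of $m_0H=O(\log n)$ parities. A lookup table of polynomial size computes it to the required precision. ∎

## Appendix D Proofs for Section 6

### D.1 Proof of Theorem 6

For each action $a'$, variable $i$, and pattern $\sigma\in\{\pm1\}^k$, use the hidden unit
$$\mathrm{ReLU}\Big(\sum_j\sigma_js_{p_j}-k+1-\mathbf 1[a\ne a']\Big),$$
where $p_1,\dots,p_k$ are the parents of $i$ under $a'$. The unit equals $1$ if both the action and the pattern match, and $0$ otherwise. The output weights are the table entries.

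To learn the model, begin $K$ episodes with each action and record the first transition. Two distinct functions of at most $k$ variables each disagree on at least a $2^{-2k}$ fraction of the states. There are at most $n^k2^{2^k}$ candidates for each of the $2n$ update functions. For $K=O(\log n)$, a union bound shows that all wrong candidates are eliminated with probability at least $1-1/n$.

Enumeration finds the remaining candidates in polynomial time. The agent then plans by trying all $2^H=\mathrm{poly}(n)$ action words. ∎

### D.2 Proof of Theorem 7

Assumption 1 was used only to obtain (4). Let the tests have polynomial size and depth $L=o(\log n/\log\log n)$. Take $\varphi_n$ to be the parity of $M$ bits, where $M$ is the least power of two above $(\log n)^{2L+2}$. Its formula depth is $\log M=o(\log n)$.

Impagliazzo et al. (2012) show that an AND/OR/NOT circuit of size $S\ge M$ and depth $L$ has correlation at most $2^{-M/O(\log S+L\log L)^{L-1}}$ with the parity of $M$ bits. Here this is at most $1/(2n)$ for large $n$.

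Each circuit produced in Step 4 of Appendix A.2 therefore has acceptance probabilities within $1/n$ on uniform even and uniform odd inputs. Averaging over the circuits gives (4). The tests in Appendices B and C add only conjunctions and comparisons, so those proofs apply unchanged.

For the upper bound, a block of $\lfloor\log_k\log n\rfloor$ steps of the dynamics makes each output bit depend on at most $\log n$ inputs. It therefore has a depth-two circuit of polynomial size. Composing $O(\log n/\log\log n)$ blocks computes all outcomes. The proof of Theorem 3(b) finishes in constant additional depth. ∎
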